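\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs,enumitem,hyperref}
\newcommand{\ytot}{y_{\mathrm{tot}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Capa}{\mathrm{Cap}}

\title{How Many Pools Must an Oracle Read?\\
Cost of Manipulation in Sampled AMM Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Many Pools Must an Oracle Read?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Moving fee-free constant-product pools of total quote depth $\ytot$ away from
the efficient price by a factor $r$ costs $\ytot f(r)$, where
$f(r)=\sqrt r+1/\sqrt r-2$. We ask how much of this cost an oracle can impose
if it knows the relative depths but reads only $n$ pools, chosen at random
after the attacker has traded.

We construct an oracle for which, simultaneously for all $r$, a distortion by
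$r$ with probability more than $\delta$ costs at least
$\delta^{2/n}\,\ytot f(r)$, whatever the number of pools. Sampled means and
medians have no such guarantee. For each fixed $r$ we determine how many reads
are needed to retain a given fraction of $\ytot f(r)$ on all depth vectors,
with the exact leading constant as $\delta\to0$. For $\delta\le1/8$, a variant
with $11n$ reads matches the worst-case guarantee of every $n$-read oracle on
every depth vector. On any connected graph of pools with known depths, $n$
random routes tuned to $r$ retain a fraction $\delta^{2/n}$ of the cost of the
cheapest arbitrage-free attack.

The construction also gives an estimator of the mean of $n$ i.i.d.\ variables
of unknown finite variance $V$ whose error on either side exceeds
$\sqrt{V(\delta^{-2/n}-1)}$ with probability at most $\delta$. This is a
closed-form, non-asymptotic version of a theorem of Lee and Valiant.
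\end{abstract}

\section{Introduction}

An oracle that takes its price from automated market makers (AMMs) is
protected by the money an attacker loses in moving them. M\"uller, Moumeni and
Messaoudi~\cite{mmm} study this loss as a game between an attacker and a
designer who aggregates the quotes of $N$ constant-product market makers
(CPMMs). Moving all pools by a factor $r$ costs $\ytot f(r)$. They show that
the liquidity-weighted mean imposes this cost to leading order as $r\to1$ but
can be far weaker at larger distortions. The liquidity-weighted median imposes
about half of it at every $r$ when all pools are small.

Both rules read every pool. This is expensive when each quote needs a storage
proof, as it does when it comes from another chain or an earlier block. A
fixed selection of pools is protected only by its own depth. If the selection
is random and is made after the trades, however, the attacker must also pay
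for pools that are never read. We ask \emph{how much of the depth of the whole
market can be put behind an oracle that reads $n$ pools}.

Suppose an attack counts as successful when it works with probability more
than $\delta$. Then a fraction $\delta^{2/n}$ is achievable, and little more
is possible when liquidity is fragmented and $r$ is moderate. At
$\delta=10^{-6}$, $40$ reads retain half of the total depth and $263$ reads
retain $90\%$, for every $N$ and every $r$.

\paragraph{Beyond means and medians.}
A sampled mean can be attacked by moving a few pools very far and hoping that
one is drawn. A sampled median can be attacked by moving half of the pools.
Our oracle works with the attacker's cost directly. For each candidate value
of the efficient price, it computes a lower confidence bound on what the
attacker must have spent. It then reports a price whose distance from every
candidate is covered by that spending. An identity for the CPMM cost function
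shows that such a price exists.

\paragraph{Contributions and Organization.}
Section~\ref{sec:model} sets up the model, which has no fees. We then prove
five results.
\begin{itemize}[leftmargin=*]
\item One oracle, which takes $\delta$ but not $r$ as input, retains the
  fraction $\delta^{2/n}$ at every distortion level
  (Theorem~\ref{thm:uniform}, Appendix~\ref{app:uniform}).
\item For fixed $r$ we give upper and lower bounds that determine the number
  of reads needed on worst-case depths, including its leading constant as
  $\delta\to0$ (Theorem~\ref{thm:sharp}, Corollary~\ref{cor:reads},
  Appendix~\ref{app:sharp}).
\item For $\delta\le1/8$, reading the deepest pools and sampling the rest is
  optimal on every depth vector, up to a factor $11$ in the number of reads
  (Theorem~\ref{thm:hybrid}, Appendix~\ref{app:hybrid}).
\item On general CPMM graphs with known depths, the fraction $\delta^{2/n}$ is
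  attained at any prescribed $r$ by sampling routes
  (Theorem~\ref{thm:graph}, Appendix~\ref{app:graph}).
\item The quadratic version of the oracle estimates a mean under unknown
  finite variance, with a finite-sample bound smaller than Catoni's bound for
  known variance (Theorem~\ref{thm:mean}).
\end{itemize}

\paragraph{Relation to prior work.}
The cost model, and the question of whether one design can serve all
distortion levels, come from~\cite{mmm}. To our knowledge, the trade-off
between reads and manipulation cost has not been studied. Our confidence bound
rests on a recent inequality of Ming, Ramdas, Shen, Wang and
Waudby-Smith~\cite{ming}. The closest mathematical results concern
heavy-tailed mean estimation~\cite{catoni,lv,vpz,scale}.
Section~\ref{sec:related} gives a detailed comparison.

\section{Background and Model}\label{sec:model}

\subsection{CPMMs and Notation}

There are $N$ fee-free CPMMs on one pair, with invariants $k_i$. All start at
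the efficient price $p^\star$, so pool $i$ has quote depth
$y_i=\sqrt{k_ip^\star}$. Put $\ytot=\sum_iy_i$. The liquidity weights
$w_i=y_i/\ytot$ do not depend on $p^\star$. We order them as
$w_1\ge\dots\ge w_N$ and write $W_j=\sum_{i\le\min(j,N)}w_i$.

An \emph{attack} moves the quotes to $\bm p\in(0,\infty)^N$. Its
mark-to-market loss is~\cite[Section~2]{mmm}
\[
 C(\bm p)=\sum_i y_i\,f(p_i/p^\star),\qquad f(t)=\sqrt t+1/\sqrt t-2 .
\]
We use the coordinates
\[
 v_i=\tfrac12\log p_i,\qquad \theta=\tfrac12\log p^\star,\qquad
 \sigma=\tfrac12\log r,\qquad \varphi(x)=\cosh x-1 .
\]
Then $f(r)=2\varphi(\sigma)$ and $C(\bm p)=2\ytot\,c$, where
\begin{equation}\label{eq:c}
 c=\sum_i w_i\,\varphi(v_i-\theta).
\end{equation}

\subsection{Robustness Metric: Cost at a Given Success Probability}

An \emph{$n$-read oracle} is a randomized procedure that knows the $k_i$ but
not $p^\star$. It reads at most $n$ quotes, possibly adaptively, and reports
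$\hat p=e^{2\hat\theta}$. The attacker knows $p^\star$ and the procedure, but
fixes $\bm p$ before the oracle's random seed is drawn.

\begin{definition}\label{def:cost}
For an oracle $A$, a level $r>1$ and $\delta\in(0,1)$, let
\[
 \Cost_A^\delta(r)=\inf\Big\{C(\bm p):\
 \PP\big(\max\{\hat p/p^\star,\,p^\star/\hat p\}\ge r\big)>\delta\Big\}.
\]
The \emph{retained fraction} of $A$ is
$S_A(r,\delta)=\inf_{p^\star}\Cost_A^\delta(r)/(\ytot f(r))$.
\end{definition}

For a deterministic oracle, $\Cost_A^\delta$ is the metric of~\cite{mmm}. In
our coordinates, $S_A$ is the infimum of $c/\varphi(\sigma)$ over all
$(\theta,\bm v)$ with $\PP(|\hat\theta-\theta|\ge\sigma)>\delta$.

For $\delta<1/2$, the best fraction with unlimited reads is $1$. The weighted
geometric mean $\hat\theta=\sum_iw_iv_i$ achieves it by Jensen's inequality.
Conversely, on the input $\bm v=0$ one of the events $\hat\theta\ge0$ and
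$\hat\theta\le0$ has probability at least $1/2$, so this input is a successful
attack for $\theta=-\sigma$ or for $\theta=\sigma$. Against a deterministic
$n$-read oracle, the attacker need move only the pools read on this input.
Such an oracle therefore has $S_A\le W_n$.

\section{Manipulation of Sampled Single-Pair Oracles}

By a \emph{sample} we mean the values $x_1,\dots,x_n$ of $v_i$ at $n$
independent indices, each equal to $i$ with probability $w_i$. By
\eqref{eq:c}, the variables $\varphi(x_j-\theta)$ are i.i.d.\ with mean $c$.

\subsection{Sampled Means and Medians}\label{sec:warm}

We first try the two standard rules on pools of equal depth.

\paragraph{Mean.}
Move a fraction $q>1-(1-\delta)^{1/n}$ of the pools to $r^np^\star$. With
probability more than $\delta$ one of them is drawn. The geometric mean of the
drawn quotes, and hence their arithmetic mean, is then at least $rp^\star$.
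For either rule,
\[
 \limsup_{N\to\infty}S_A(r,\delta)
 \le\frac{\delta}{n(1-\delta)}\,\frac{f(r^n)}{f(r)}
 \;\xrightarrow[r\to1]{}\;\frac{n\delta}{1-\delta}.
\]
A mean thus needs at least of order $1/\delta$ reads to retain a constant
fraction at all distortion levels.

\paragraph{Median.}
Let $n$ be odd, $N$ even and $\delta<1/2$. Moving half of the pools to
$rp^\star$ succeeds with probability $1/2$. So $S_A\le1/2$ however large $n$
is.

\subsection{A Distortion-Uniform Oracle}

Fix $n\ge1$ and $\delta\in(0,1)$, and write $\eta=\delta^{1/n}$. For
$\bm z\in[0,\infty)^n$ define
\begin{equation}\label{eq:L}
 L(\bm z)=\sup_{\alpha\ge0}
 \Big\{\eta\prod_{j=1}^n(z_j+\alpha)^{1/n}-\alpha\Big\}.
\end{equation}
This is a lower confidence bound for a nonnegative mean. The next lemma
restates the inequality of~\cite[Theorem~3.3]{ming} in the form we need. Both
lemmas of this subsection are proved in Appendix~\ref{app:uniform}.

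\begin{lemma}\label{lem:L}
The function $L$ is finite, nonnegative and continuous. If $Z_1,\dots,Z_n$ are
i.i.d.\ and nonnegative with finite mean $c$, then
$\PP(L(\bm Z)>c)\le\delta$.
\end{lemma}

For each candidate value $t\in\mathbb R$ of $\theta$, put
\[
 \ell(t)=L\big(\varphi(x_1-t),\dots,\varphi(x_n-t)\big),
\]
and define $\tau(t),R(t)\ge0$ by
$\varphi(\tau(t))=\ell(t)=\eta^2\varphi(R(t))$. Thus $\ell(t)$ is the spending
that the sample certifies if $t$ is the truth, and $R(t)$ is the error we are
prepared to concede for that spending. The main step is that two distant
candidates cannot both be cheap.

\begin{lemma}\label{lem:two}
For all $\bm x\in\mathbb R^n$ and $t_1,t_2\in\mathbb R$,
\begin{equation}\label{eq:two}
 \eta\,\sinh\frac{|t_1-t_2|}{2}\le\sinh\frac{\tau(t_1)+\tau(t_2)}{2}.
\end{equation}
Consequently $|t_1-t_2|\le R(t_1)+R(t_2)$.
\end{lemma}

Hence $\sup_t(t-R(t))\le\inf_t(t+R(t))$, and both numbers are finite. The
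oracle $U_n$ draws a sample and reports
\begin{equation}\label{eq:oracle}
 \hat\theta=\tfrac12\Big(\sup_t\,(t-R(t))+\inf_t\,(t+R(t))\Big).
\end{equation}

\begin{theorem}\label{thm:uniform}
For all depths, all $p^\star$ and all attacks $\bm p$, the output of $U_n$
satisfies
\[
 \PP\Big(C(\bm p)\ge\delta^{2/n}\,\ytot\,f(\hat p/p^\star)\Big)\ge1-\delta .
\]
In particular $S_{U_n}(r,\delta)\ge\delta^{2/n}$ for every $r>1$.
\end{theorem}
\begin{proof}
By \eqref{eq:oracle}, $|\hat\theta-t|\le R(t)$ for every $t$. Taking
$t=\theta$ gives $\eta^2\varphi(\hat\theta-\theta)\le\ell(\theta)$. By
Lemma~\ref{lem:L}, $\ell(\theta)\le c$ with probability at least $1-\delta$.
This proves the first claim. If $|\hat\theta-\theta|\ge\sigma$ has probability
more than $\delta$, the two events intersect, and so
$c\ge\eta^2\varphi(\sigma)$.\qed
\end{proof}

The confidence bound is used only at the true $\theta$, so no union bound over
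candidates is needed. Outside an event of probability $\delta$, the oracle is
at least as hard to move as one CPMM of depth $\delta^{2/n}\ytot$.

\subsection{The Optimal Number of Reads}

We now allow the designer to know $r$. Put
\[
 s(\eta,r)=\frac{\sqrt{4+\eta^2(r-1)^2/r}-2}{f(r)},\qquad
 \bar\delta=4\delta\sqrt{1+\log(1/\delta)} .
\]
For $\delta\le1/8$ we have $\delta<\bar\delta<1$.

\begin{theorem}\label{thm:sharp}
Fix $n\ge1$, $r>1$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every depth vector, some $n$-read oracle $A$, depending on $r$, has
  $S_A(r,\delta)\ge s(\delta^{1/n},r)$.
\item Let $n$ be even, $\delta\le1/8$ and $\varepsilon>0$. There is $w_0>0$
  such that, whenever $\max_iw_i\le w_0$, every $n$-read oracle $A$ has
  $S_A(r,\delta)\le s(\bar\delta^{1/n},r)+\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
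\end{proof}

The attack in (ii) moves most pools part of the way to the target and the
remaining pools beyond it. Since $(r-1)^2/r=f(r)(4+f(r))$, we have
\[
 \eta^2\le s(\eta,r)\le\eta^2\big(1+f(r)/4\big).
\]
For $r\le2$, the guarantee in (i) therefore exceeds that of $U_n$ by at most
$3.1\%$. As $r\to\infty$ it tends to $\delta^{1/n}$.

\begin{corollary}\label{cor:reads}
Let $\rho\in(0,1)$, $r>1$ and $\delta\le1/8$. Let $n^\star$ be the least $n$
such that every depth vector admits an $n$-read oracle with
$S_A(r,\delta)\ge\rho$. Then
\[
 \frac{2\log(1/\bar\delta)}{H}-1\le n^\star\le
 \Big\lceil\frac{2\log(1/\delta)}{H}\Big\rceil,\qquad
 H=\log\frac{4+f(r)}{\rho\,(4+\rho f(r))}.
\]
In particular $n^\star\sim2\log(1/\delta)/H$ as $\delta\to0$.
\end{corollary}
\begin{proof}
Squaring shows that $s(\eta,r)\ge\rho$ if and only if $\eta^2\ge e^{-H}$.
Apply (i) for the upper bound. For the lower bound, apply (ii) to whichever of
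$n^\star$ and $n^\star+1$ is even, and let $\varepsilon\to0$.\qed
\end{proof}

\subsection{Pools of Unequal Depth}

When a few pools hold much of the liquidity, they should be read outright.
Because Theorem~\ref{thm:uniform} holds at all distortion levels at once, the
other pools can be treated as a single pool.

The oracle $U_{j,n}$ reads the $j$ deepest pools and applies $U_n$ to the
others, obtaining $\hat\theta_0$. It reports
\[
 \hat\theta=\frac{\sum_{i\le j}w_iv_i+\delta^{2/n}(1-W_j)\,\hat\theta_0}
 {D_{j,n}},\qquad D_{j,n}=W_j+\delta^{2/n}(1-W_j).
\]
If $j\ge N$, it reads all pools and omits the term in $\hat\theta_0$.

\begin{theorem}\label{thm:hybrid}
For every depth vector and every $r>1$, $S_{U_{j,n}}(r,\delta)\ge D_{j,n}$.
If $\delta\le1/8$, every $n$-read oracle $A$ satisfies
$S_A(r,\delta)\le D_{2n,9n}$. Hence, for $\delta\le1/8$, the $11n$-read oracle
$U_{2n,9n}$ retains at every $r$ at least as much as any $n$-read oracle, even
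one designed for that $r$ and those depths.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hybrid}.
\end{proof}

\begin{table}[t]
\centering
\caption{Retained fractions for one pair and $\delta\le1/8$.}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Oracle}&\textbf{Setting}&\textbf{Retained fraction}\\
\midrule
Deterministic, $n$ reads&all depths, all $r$&$\le W_n$\\
Sampled mean&equal depths, $N\to\infty$, then $r\to1$&$\le n\delta/(1-\delta)$\\
Sampled median&equal depths, $N$ even, $n$ odd&$\le1/2$\\
\midrule
$U_n$&all depths, all $r$&$\ge\delta^{2/n}$\\
Tuned to $r$&all depths&$\ge s(\delta^{1/n},r)$\\
Any, $n$ reads&$\max_iw_i\to0$, $n$ even&$\le s(\bar\delta^{1/n},r)$\\
\midrule
$U_{j,n}$&all depths, all $r$&$\ge D_{j,n}$\\
Any, $n$ reads&all depths, all $r$&$\le D_{2n,9n}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Multi-Asset Extension}

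Let the assets be the vertices and the pools the edges of a finite connected
multigraph. All pools start at the rates given by an efficient price vector.
Multiplying the quote of pool $e$ by $t$ costs $y_ef(t)$, where $y_e>0$ is the
initial value of either reserve in a num\'eraire. We assume that the designer
knows the $y_e$. The guarantees below also hold if the $y_e$ are only lower
bounds on the true depths.

The oracle must price asset $a$ in units of asset $b$, and
$\Cost_A^\delta(r)$ is defined as before. The cheapest attack that distorts
this rate by $r$ and leaves no arbitrage between pools costs
\begin{equation}\label{eq:cap}
 \Capa(r)=\min\Big\{2\sum_{e=\{i,j\}}y_e\,\varphi(u_i-u_j):\
 u_a-u_b=\sigma\Big\}.
\end{equation}
This attack defeats every oracle that reports the quoted rate on
arbitrage-free states, even one that reads the whole graph.

A \emph{route} is a simple path from $a$ to $b$. Reading it means multiplying
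the quotes along it. Let $\mathcal R$ be the effective resistance between $a$
and $b$ when edge $e$ has conductance $y_e$.

\begin{theorem}\label{thm:graph}
Fix $n\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each $r>1$, some oracle that reads $n$ random routes has
  $\Cost_A^\delta(r)\ge\delta^{2/n}\,\Capa(r)$.
\item A single oracle that reads $n$ random routes has
  $\Cost_A^\delta(r)\ge\delta^{2/n}(\log r)^2/(4\mathcal R)$ for all $r>1$.
\end{enumerate}
Neither oracle depends on the efficient prices except through the $y_e$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

The routes are drawn from a path decomposition of the flow of marginal costs
in the cheapest attack. The proof uses the following quadratic counterpart of
Lemma~\ref{lem:two}, in which squares are taken coordinatewise.

\begin{lemma}\label{lem:quad}
If $\bm z,\bm z'\in[0,\infty)^n$ and $z_j+z_j'\ge D\ge0$ for all $j$, then
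$\sqrt{L(\bm z^2)}+\sqrt{L(\bm z'^2)}\ge\eta D$.
\end{lemma}
\begin{proof}
We have $(z^2+\alpha)(z'^2+\alpha)=(zz'-\alpha)^2+\alpha(z+z')^2$. Take
$\zeta>\sqrt{L(\bm z^2)}$, $\zeta'>\sqrt{L(\bm z'^2)}$ and
$\alpha=\zeta\zeta'$. By \eqref{eq:L},
\[
 \alpha(\zeta+\zeta')^2=(\zeta^2+\alpha)(\zeta'^2+\alpha)
 \ge\eta^2\prod_j\big[(z_j^2+\alpha)(z_j'^2+\alpha)\big]^{1/n}
 \ge\eta^2\alpha D^2 .
\]
Divide by $\alpha$ and let $\zeta,\zeta'$ decrease to their lower limits.\qed
\end{proof}

For $\bm x\in\mathbb R^n$, put $Q(t)=L((x_1-t)^2,\dots,(x_n-t)^2)$. By
Lemma~\ref{lem:quad} and the triangle inequality, the closed intervals with
centre $t$ and radius $\sqrt{Q(t)}/\eta$ meet pairwise. They therefore have a
common point. Let $\hat\mu(\bm x)$ be the midpoint of their intersection, so
that
\begin{equation}\label{eq:muhat}
 \eta\,|\hat\mu(\bm x)-t|\le\sqrt{Q(t)}\qquad\text{for all }t\in\mathbb R.
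\end{equation}

\section{A Consequence for Mean Estimation}

The function $\hat\mu$ depends only on $n$ and $\delta$. Its independence of
the distortion level becomes, in statistics, independence of the variance.

\begin{theorem}\label{thm:mean}
Let $n\ge1$ and $\delta\in(0,1)$. If $X_1,\dots,X_n$ are i.i.d.\ with mean
$\mu$ and finite variance $V$, then
\[
 \PP\Big(\hat\mu(\bm X)-\mu>\sqrt{V(\delta^{-2/n}-1)}\Big)\le\delta,
\]
and the same bound holds for $\mu-\hat\mu(\bm X)$.
\end{theorem}
\begin{proof}
Let $t=\mu-\eta\sqrt{V/(1-\eta^2)}$, so that $\EE(X_1-t)^2=V/(1-\eta^2)$. By
\eqref{eq:muhat} and Lemma~\ref{lem:L}, with probability at least $1-\delta$,
\[
 \hat\mu(\bm X)-\mu\le(\eta^{-1}-\eta)\sqrt{V/(1-\eta^2)}
 =\sqrt{V(\eta^{-2}-1)} .
\]
For the other tail, reflect $t$ about $\mu$.\qed
\end{proof}

With $\lambda=2\log(1/\delta)/n$, the margin is $\sqrt{V(e^\lambda-1)}$.
Catoni's estimator~\cite{catoni} takes $V$ as input, requires $\lambda<1$, and
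has the larger margin $\sqrt{V\lambda/(1-\lambda)}$. For unknown $V$, Lee and
Valiant~\cite{lv} obtain $(1+o(1))\sqrt{V\lambda}$ as $\delta\to0$ and
$\lambda\to0$. The preprint~\cite{scale} obtains the same asymptotics,
together with finite-sample constants for a table of sample sizes and
confidence levels. Theorem~\ref{thm:mean} has the same leading constant and is
explicit for every $n$ and $\delta$.

\section{Related Work}\label{sec:related}

\paragraph{AMM oracles and benchmark design.}
Manipulation costs for a single pool appear in~\cite{uni,ac}, and costs for
time averages in~\cite{twap}. Duffie and Dworczak~\cite{dd} and
Hernando-Veciana~\cite{hv} design benchmarks against costly manipulation. The
multi-pool game of~\cite{mmm} concerns deterministic weighted means and
medians, on one pair or on a star of pairs. Its liquidity weights reappear
here as sampling probabilities. Checking a few random items after an adversary
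has committed is a standard device, used for instance in
FlyClient~\cite{fly}. In our setting a read cannot expose a quote as false,
and the adversary chooses how far to move each one.

\paragraph{Testing and heavy-tailed estimation.}
It is classical that Hellinger affinity governs tests between convex classes
of distributions, and that such tests yield estimators; see~\cite{dl,gjn}. Van
Parys and Zwart~\cite{vpz} use convex analysis to derive optimal mean
estimators over heavy-tailed classes, including that of bounded variance.
Theorem~\ref{thm:sharp} belongs to this tradition, and its new content is the
closed form for the CPMM cost. Theorems~\ref{thm:uniform} and~\ref{thm:mean}
need more, since one rule must serve all scales. The bound $L$ inverts the
KL-inf statistic~\cite{ht}. That it is valid with no correction factor is the
theorem of~\cite{ming}, which settled conjectures of Wang and Zhao and of
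Gaffke. Our additions are Lemmas~\ref{lem:two} and~\ref{lem:quad}, which turn
it into a point estimate. Intersecting confidence intervals to obtain an
estimator is a known idea, used for example in~\cite{dllo}.

\paragraph{Sampling designs and flows.}
Including the largest units with certainty and sampling the others in
proportion to size is standard in surveys~\cite{cochran}. The representation
of an optimal flow by a random path comes from electrical network
theory~\cite{lp}.

\section{Discussion and Future Work}

\paragraph{Randomness and commitment.}
The seed must be unknown when the quotes are fixed, and the attacker must be
unable to revert the trades after seeing it. Reading a finalized state with a
later random beacon fits this model. If the attacker can choose among $g$
seeds after trading, a union bound shows that it suffices to run the oracle
with $\delta/g$.

\paragraph{Time windows.}
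Suppose $p^\star$ is constant over a window and arbitrage resets every pool
between snapshots, so that losses add. Each pair of a pool and a snapshot then
counts as a pool, and Theorem~\ref{thm:uniform} applies with a number of reads
that does not depend on the length of the window. This assumption fails if the
attacker can exclude arbitrageurs from consecutive blocks~\cite{twap}.

\paragraph{Limits of the results.}
Our oracles take $\delta$ as input, as sub-Gaussian mean estimators in general
must~\cite{dllo}. They also rely on depth information that the attacker cannot
forge. Evaluating $L$ is a concave maximization in one variable, but
\eqref{eq:oracle} adds a search over $t$ whose on-chain cost we have not
studied. We have not closed the gap between $\delta$ and $\bar\delta$, nor
optimized the factor $11$. On graphs we count routes, and the optimal number
of individual pool reads remains open.

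\section{Conclusion}

In the fee-free CPMM model, an oracle that samples after the attacker has
traded can draw security from pools it does not read. With $n$ reads and
tolerated success probability $\delta$, it retains a fraction $\delta^{2/n}$
of the total depth at every distortion level. Retaining a fixed fraction
$\rho\in(0,1)$ on worst-case depths takes of order $\log(1/\delta)$ reads,
with the constant given by Corollary~\ref{cor:reads}, however many pools the
market has.

\appendix

\section{The Two Lemmas Behind the Uniform Oracle}\label{app:uniform}

\subsection*{Proof of Lemma~\ref{lem:L}}

Let $\bar z$ be the average of the $z_j$. The expression in \eqref{eq:L} is
nonnegative at $\alpha=0$. By the arithmetic--geometric mean inequality it is
at most $\eta\bar z-(1-\eta)\alpha$. Locally in $\bm z$, the supremum may
therefore be taken over a fixed compact interval, so $L$ is finite,
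nonnegative and continuous. Continuity lets us restrict the suprema and infima
that define our oracles to rational $t$, so their outputs are measurable.

If $c=0$, then $\bm Z=0$ and $L(\bm Z)=0$ almost surely. Otherwise put
$E_j=Z_j/c$. If $L(\bm Z)>c$, there is $\alpha\ge0$ such that, with
$\lambda=c/(c+\alpha)$,
\begin{equation}\label{eq:bet}
 \prod_j(1-\lambda+\lambda E_j)=\prod_j\frac{Z_j+\alpha}{c+\alpha}
 >\frac1\delta .
\end{equation}
By~\cite[Theorem~3.3]{ming}, the probability that the first product exceeds
$1/\delta$ for some $\lambda\in[0,1]$ is at most $\delta$. We recall their
argument in the i.i.d.\ case.

Let $B_j$ be the average of $\prod_{i\in I}E_i$ over all sets $I$ of size $j$,
with $B_0=1$. The first product in \eqref{eq:bet} equals
$\sum_j\binom nj\lambda^j(1-\lambda)^{n-j}B_j$, which is at most $\max_jB_j$.
The indicator $\chi_j$ of the event $\max_{l\le j}B_l<1/\delta$ is symmetric
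in the $E_i$ and nonincreasing in each. Hence, for $j<n$,
\[
 \EE[B_{j+1}\chi_j]=\EE[E_1\cdots E_{j+1}\chi_j]
 \le\EE[E_1\cdots E_j\chi_j]=\EE[B_j\chi_j].
\]
The middle step is Chebyshev's association inequality in $E_{j+1}$, with the
other variables fixed. Thus $1+\sum_{j<n}(B_{j+1}-B_j)\chi_j$ has mean at most
$1$. This variable is the final value of the sequence $(B_j)$ stopped when it
first reaches $1/\delta$. It is nonnegative, and it is at least $1/\delta$
whenever $\max_jB_j\ge1/\delta$. Markov's inequality completes the proof.\qed

\subsection*{Proof of Lemma~\ref{lem:two}}

Since $\cosh(u+h)\cosh(u-h)=\cosh^2u+\sinh^2h$, we have for all real
$u,h,\beta$
\begin{multline}\label{eq:id}
 (\cosh(u+h)-\beta)(\cosh(u-h)-\beta)\\
 =(\cosh u-\beta\cosh h)^2+(1-\beta^2)\sinh^2h .
\end{multline}
Take any $\tau_i>\tau(t_i)$ for $i=1,2$, and set
\[
 \beta=\cosh\frac{\tau_1-\tau_2}2\Big/\cosh\frac{\tau_1+\tau_2}2\in(0,1).
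\]
Choosing $\alpha=1-\beta$ in \eqref{eq:L} gives
\[
 \cosh\tau_i-\beta\ge\eta\prod_j\big(\cosh(x_j-t_i)-\beta\big)^{1/n},
 \qquad i=1,2 .
\]
Multiply these two inequalities and apply \eqref{eq:id} on both sides. On the
left, take $u=(\tau_1-\tau_2)/2$ and $h=(\tau_1+\tau_2)/2$, so that the square
vanishes. On the right, take $u=x_j-(t_1+t_2)/2$ and $h=(t_2-t_1)/2$, and drop
the square. We obtain
\[
 (1-\beta^2)\sinh^2\frac{\tau_1+\tau_2}2
 \ge\eta^2(1-\beta^2)\sinh^2\frac{t_1-t_2}2 .
\]
Dividing by $1-\beta^2$ and letting $\tau_i\downarrow\tau(t_i)$ proves
\eqref{eq:two}.

For $h\ge0$, let $G(h)=\operatorname{arsinh}(\eta^{-1}\sinh h)$. Then
$G(0)=0$, $G'>0$, and $G'(h)^2=1+(1-\eta^2)/(\eta^2+\sinh^2h)$ is decreasing.
So $G$ is concave and hence subadditive. Because $\varphi(x)=2\sinh^2(x/2)$,
we have $R(t)=2G(\tau(t)/2)$. Now \eqref{eq:two} gives
\[
 |t_1-t_2|\le2G\Big(\frac{\tau(t_1)+\tau(t_2)}2\Big)\le R(t_1)+R(t_2),
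\]
as claimed.\qed

\section{Bounds at a Fixed Distortion Level}\label{app:sharp}

We prove Theorem~\ref{thm:sharp}. In our coordinates,
\begin{equation}\label{eq:s}
 s(\eta,r)\,\varphi(\sigma)=\sqrt{1+\eta^2\sinh^2\sigma}-1 .
\end{equation}

\subsection*{Designer's bound}

Define $\tau_0>0$ by $\sinh\tau_0=\eta\sinh\sigma$, so that
$\varphi(\tau_0)=s(\eta,r)\varphi(\sigma)$. Draw a sample and let
$T=\{t:\tau(t)<\tau_0\}$. This set is open, and by \eqref{eq:two} its diameter
is at most $2\sigma$. Report $\hat\theta=(\inf T+\sup T)/2$, or $x_1$ if $T$
is empty. Since $T$ is open, $|\hat\theta-t|<\sigma$ for every $t\in T$.

If $c<\varphi(\tau_0)$, Lemma~\ref{lem:L} shows that $\theta\in T$ with
probability at least $1-\delta$. Every successful attack therefore has
$c\ge\varphi(\tau_0)$, which proves (i).

\subsection*{Attacker's bound}

Write $n=2m$, $\bar\eta=\bar\delta^{1/n}$ and $\gamma=\sqrt{1-\bar\eta^2}$.
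Define $x\in(0,\sigma)$ by $\tanh x=\gamma\tanh\sigma$. We use two random
attacks, indexed by a sign. Under $\PP_\pm$ the truth is $\theta=\pm\sigma$.
The $v_i$ are independent, equal to $\mp x$ with probability $q=(1-\gamma)/2$
and to $\pm x$ otherwise.

\paragraph{Cost.}
Under either sign,
\[
 \EE\cosh(v_i-\theta)=\cosh x\cosh\sigma-\gamma\sinh x\sinh\sigma
 =\sqrt{\cosh^2\sigma-\gamma^2\sinh^2\sigma}.
\]
By \eqref{eq:s}, $\EE c=s(\bar\eta,r)\varphi(\sigma)$. Since
$|v_i-\theta|\le2\sigma$, we also have
$\operatorname{Var}c\le\varphi(2\sigma)^2\sum_iw_i^2\le\varphi(2\sigma)^2w_0$.

\paragraph{Success probability.}
Take $w_0\le1/n$, so that $N\ge n$. We may then assume that the oracle reads
exactly $n$ distinct pools. For a fixed seed, the answers are i.i.d.\ however
the pools are chosen, and $\hat\theta$ is a function of the answer string. The
event $\hat\theta\ge0$ is a success under $\PP_-$, and its complement is a
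success under $\PP_+$. The two success probabilities thus add up to at least
$\sum_\omega\min\{\PP_+(\omega),\PP_-(\omega)\}$, where $\omega$ runs over
answer strings. This sum is $2\Pi(q)$, with
\[
 \Pi(q)=\tfrac12\PP(Y\ge m)+\tfrac12\PP(Y\ge m+1),\qquad
 Y\sim\mathrm{Bin}(2m,q).
\]
After averaging over the seed, one sign has success probability at least
$\Pi(q)$.

Differentiating the binomial tails gives
$\Pi'(q)=\frac m2\binom{2m}m(q(1-q))^{m-1}$. We integrate from $0$,
substitute $z=4q(1-q)$, and apply Jensen's inequality to $(1-z)^{-1/2}$:
\[
 \Pi(q)=\frac{\binom{2m}m}{2\cdot4^m}
 \int_0^{\bar\eta^2}\frac{mz^{m-1}}{\sqrt{1-z}}\,dz
 \ge\frac{\binom{2m}m}{2\cdot4^m}\,\bar\delta\,
 \Big(1-\frac{m\bar\eta^2}{m+1}\Big)^{-1/2}.
\]
Now $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$, and
\[
 m\Big(1-\frac{m\bar\eta^2}{m+1}\Big)\le m(1-\bar\eta^2)+1
 \le\log(1/\bar\delta)+1 .
\]
Since $\bar\delta>\delta$, it follows that
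\[
 \Pi(q)\ge\frac{\bar\delta}{4\sqrt{1+\log(1/\bar\delta)}}>\delta .
\]

\paragraph{A deterministic attack.}
By Chebyshev's inequality we can choose $w_0$, depending only on
$n,r,\delta,\varepsilon$, so that the event
$c>(s(\bar\eta,r)+\varepsilon)\varphi(\sigma)$ has probability less than
$\Pi(q)-\delta$. Under the sign found above, the attack then both succeeds and
stays within this budget with probability more than $\delta$. Hence some fixed
$\bm v$ within the budget succeeds with probability more than $\delta$. This
proves (ii).\qed

\section{Optimality on Every Depth Vector}\label{app:hybrid}

We prove Theorem~\ref{thm:hybrid}.

\subsection*{Designer's bound}

Apply Theorem~\ref{thm:uniform} to the pools $i>j$, if there are any. With
probability at least $1-\delta$,
\[
 c\ge\sum_{i\le j}w_i\varphi(v_i-\theta)
   +\delta^{2/n}(1-W_j)\varphi(\hat\theta_0-\theta)
 \ge D_{j,n}\,\varphi(\hat\theta-\theta).
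\]
The second step uses the convexity of $\varphi$. As before, this gives
$S_{U_{j,n}}(r,\delta)\ge D_{j,n}$.

\subsection*{Attacker's bound}

Put $m=2n$. For integers $M\ge m$, let
$\pi(M)=\prod_{i=0}^{n-1}\frac{m-i}{M-i}$. This decreases to $0$, and
$\pi(m+2)=\frac{n+2}{4n+2}>\frac14\ge2\delta$. Let $M=m+d$ be the largest
integer with $\pi(M)>2\delta$. Then $d\ge2$, so $(d+1)/n\le3d/m$. Using
$\delta\le1/8$,
\[
 \delta^{2/3}\ge2\delta\ge\pi(M+1)\ge\Big(1+\frac{d+1}n\Big)^{-n}
 \ge\Big(1+\frac dm\Big)^{-3n}.
\]
Therefore
\begin{equation}\label{eq:mM}
 m/M\le\delta^{2/(9n)} .
\end{equation}

Run $A$ on the input $\bm v=0$. Suppose that $\PP(\hat\theta\ge0)\ge1/2$ and
take $\theta=-\sigma$; the other case is symmetric. Choose $m$ of the $M$
residue classes modulo $M$ uniformly at random, and let $I$ be the set of
pools whose index lies in a chosen class. The attack sets $v_i=0$ for $i\in I$
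and leaves $v_i=\theta$ elsewhere.

\paragraph{Success probability.}
For a fixed seed, the pools read on the input $0$ lie in at most $n$ classes.
All of them belong to $I$ with probability at least $\pi(M)$, and in that case
the oracle behaves under the attack exactly as on the input $0$. Averaged over
$I$, the success probability is thus at least $\pi(M)/2>\delta$. So some fixed
$I$ succeeds with probability more than $\delta$.

\paragraph{Cost.}
Let $h=lM+h'$ with integers $l\ge0$ and $0\le h'<M$. For every choice of $I$,
\[
 |I\cap[1,h]|\le lm+\min(h',m)\le m+\frac mM(h-m).
\]
Trivially also $|I\cap[1,h]|\le h$. The partial sums of the indicator of $I$
are therefore at most those of the sequence that equals $1$ for $i\le m$ and
$m/M$ afterwards. The $w_i$ are nonincreasing, so summation by parts and
\eqref{eq:mM} give
\[
 \frac{c}{\varphi(\sigma)}=\sum_{i\in I}w_i
 \le W_m+\frac mM(1-W_m)\le D_{2n,9n}.
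\]
This proves the theorem.\qed

\section{Sampling Routes on General Graphs}\label{app:graph}

We prove Theorem~\ref{thm:graph}. Let $\theta$ be half the logarithm of the
efficient price of $a$ in units of $b$. Once the edges are oriented, describe
an attack by $\bm\xi$: pool $e$ quotes its tail asset, in units of its head
asset, at $e^{2\xi_e}$ times the efficient rate. The attack costs
$C\ge2\sum_ey_e\varphi(\xi_e)$, with equality when the $y_e$ are the exact
depths. Half the logarithm of the quote of a directed route $P$ is
$x_P=\theta+\sum_{e\in P}\xi_e$.

\subsection*{A prescribed distortion level}

\paragraph{Splitting the cost among routes.}
The minimum in \eqref{eq:cap} is attained at some $\bm u$, because the
objective is coercive once $u_b$ is fixed. Orient each edge so that the drop
$d_e$ of $\bm u$ along it is nonnegative. The first-order conditions say that
the flow $y_e\sinh d_e$ is conserved at every vertex other than $a$ and $b$.
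This flow is nonzero, and $\bm u$ strictly decreases along its support. It
therefore decomposes into directed routes $P$ from $a$ to $b$, with amounts
$g_P>0$:
\[
 y_e\sinh d_e=\sum_{P\ni e}g_P,\qquad\sum_{e\in P}d_e=\sigma .
\]
Define
\[
 C_P(\bm\xi)=2g_P\sum_{e\in P}\frac{\varphi(\xi_e)}{\sinh d_e},\qquad
 K_P=C_P(\bm d).
\]
Then $\sum_PC_P(\bm\xi)\le C$ and $\sum_PK_P=\Capa(r)$.

\paragraph{A bound in terms of the route quote.}
The function $\sqrt{\varphi(x)}=\sqrt2\,|\sinh(x/2)|$ is nonnegative and
convex. Hence $\sqrt{C_P/K_P}$, a weighted Euclidean norm of such functions,
is convex. It is even and equals $1$ at $\bm d$, where its partial derivative
in each $e\in P$ is $g_P/K_P$. Its tangent planes at $\pm\bm d$ give
\[
 \sqrt{C_P(\bm\xi)/K_P}\ge h_P(x_P-\theta),\qquad
 h_P(x)=\max\Big\{0,\,1+\frac{g_P}{K_P}(|x|-\sigma)\Big\}.
\]
If $P$ is drawn with probability $K_P/\Capa(r)$, it follows that
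$\EE\,h_P(x_P-\theta)^2\le C/\Capa(r)$.

\paragraph{The oracle.}
Draw $P_1,\dots,P_n$ independently from this law, and form the open set
\[
 T=\Big\{t:\ L\big((h_{P_j}(x_{P_j}-t)^2)_{j\le n}\big)<\eta^2\Big\}.
\]
If $|t_1-t_2|\ge2\sigma$, then $h_P(x-t_1)+h_P(x-t_2)\ge2$ for all $P$ and
$x$. By Lemma~\ref{lem:quad} with $D=2$, the points $t_1$ and $t_2$ cannot
both lie in $T$. Report $\hat\theta=(\inf T+\sup T)/2$, or $x_{P_1}$ if $T$ is
empty. Then $|\hat\theta-t|<\sigma$ for all $t\in T$. If $C<\eta^2\Capa(r)$,
Lemma~\ref{lem:L} gives $\theta\in T$ with probability at least $1-\delta$.
This proves (i).

\subsection*{All distortion levels}

Now let $\bm u$ minimize $\sum_{e=\{i,j\}}y_e(u_i-u_j)^2$ subject to
$u_a-u_b=1$. The minimum is $1/\mathcal R$. Orient the edges and decompose the
flow $y_ed_e$ into amounts $g_P$ as above. Each route has
$\sum_{e\in P}d_e=1$, so $\sum_Pg_P=\sum_ey_ed_e^2=1/\mathcal R$.

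Draw $P$ with probability $\mathcal Rg_P$. By Cauchy--Schwarz,
$(x_P-\theta)^2\le\sum_{e\in P}\xi_e^2/d_e$. Since $x^2\le2\varphi(x)$,
\[
 \EE(x_P-\theta)^2\le\mathcal R\sum_ey_e\xi_e^2\le\mathcal R\,C .
\]
Report $\hat\theta=\hat\mu(x_{P_1},\dots,x_{P_n})$ for $n$ independent draws.
By \eqref{eq:muhat} and Lemma~\ref{lem:L},
$\eta^2(\hat\theta-\theta)^2\le\mathcal RC$ with probability at least
$1-\delta$. A successful attack at level $r$ therefore has
$C\ge\eta^2\sigma^2/\mathcal R$, which is (ii).\qed

\end{document}
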